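# Minimum Cost Feedback Selection in Structured Systems: Improved Approximation in Terms of Edge Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of a cheapest set of feedback connections that leaves a structured system with no structurally fixed modes. We assume that the state bipartite graph has a perfect matching. For dedicated inputs and outputs, Joshi, Moothedath and Chaporkar obtained the approximation ratio $\tilde k_2(1+\log n)$. Here $n$ is the number of states, and $\tilde k_1$ and $\tilde k_2$ are the first and second highest multiplicities of a feedback edge in an optimal cycle cover. Their algorithm lists all cycles of a digraph, which can take exponential time. For every fixed $\epsilon>0$, we improve the ratio to $\min\{\tilde k_2,\,O_\epsilon(\tilde k_2^{\epsilon}\log\log 4n)\}$, using polynomial time per cycle. We obtain the same bound with $\tilde k_1$ in place of $\tilde k_2$ in polynomial time. Both results follow from a theorem that uses only the cost-weighted mean multiplicity and allows non-dedicated inputs and outputs. Unless P = NP, the bound in terms of $\tilde k_2$ cannot be achieved in polynomial time.

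## I. Introduction

In a large control system, the pattern of interactions is often known while their strengths are not. This pattern determines whether a given set of feedback connections generically permits arbitrary pole placement [2]. When each connection has a cost, one would like the cheapest such set.

The problem is NP-hard for non-dedicated inputs and outputs [3]. For structurally cyclic systems with dedicated inputs and outputs and uniform costs, it has a polynomial-time algorithm [4]. Joshi, Moothedath and Chaporkar [1] showed that non-uniform costs make the dedicated case as hard to approximate as set cover. They recast it as covering the nodes of a reduced digraph by cycles, where an edge is paid for once however many cycles use it. The number of cycles that use an edge is its *multiplicity*.

To our knowledge, their guarantee is the best published one in terms of multiplicity for general topologies. Table I compares it with ours. The set $\mathcal C$ consists of all cycles of the reduced digraph.

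**Table I.** Dedicated inputs and outputs, under Assumption 1, for fixed $\epsilon>0$.

| Result | Ratio | Time |
|---|---|---|
| [1, Theorems 4 and 5] | $\tilde k_2(1+\log n)$ | $O(n^2\lvert\mathcal C\rvert^2)$ |
| Corollary 1(ii) | $\min\{\tilde k_2,\ O_\epsilon(\tilde k_2^\epsilon\log\log4n)\}$ | $\lvert\mathcal C\rvert\cdot$ polynomial |
| Corollary 1(i) | $\min\{\tilde k_1,\ O_\epsilon(\tilde k_1^\epsilon\log\log4n)\}$ | polynomial |

The closest problem in network design is directed Steiner tree. With $t$ terminals, it admits ratio $O_\epsilon(t^\epsilon)$ in polynomial time [5] and $O(\log^2t/\log\log t)$ in quasi-polynomial time [7], [8]. Belgi and Nutov [9], and the concurrent papers they list, conditionally exclude polylogarithmic ratios in polynomial time. For unit-cost layered digraphs, [9] also replaces $t$ by the height. Our parameter measures how heavily edges are shared. It can be small even when there are many terminals and the cycles are long.

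Our contributions, under Assumption 1, are as follows.

- For every cycle cover with mean multiplicity $\mu$ and $q$ connected components, we come within a factor $\min\{\mu,O_\epsilon(\mu^\epsilon\log\log4q)\}$ of its cost in polynomial time (Theorems 2 and 3).
- We deduce the bounds in Table I (Corollary 1).
- We show that polynomial time cannot give the $\tilde k_2$ bound unless P = NP. Under the Satisfiability Hypothesis, $\tilde k_1^\epsilon$ cannot be replaced by a polylogarithm in deterministic polynomial time (Theorem 1).

We use several known techniques. Cycle covers by assignment are familiar from [13]. Our subroutine combines Edmonds' branching algorithm [10] with purchases of cheap trees, in the spirit of [11] and of the moat growing in [12]. We also use roundtrip distances [14], filtering [15], rounding within the ellipsoid method [16], and greedy set cover [17]. Charging the connection of two clusters to the smaller one is familiar from Steiner forest [18]. The main new steps are the price bound in Lemma 3 and the completion argument in Lemma 6.

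Section II states the problem, and Section III collects existing results. Section IV proves the lower bounds. Sections V and VI give the algorithms, Section VII derives special cases, and Section VIII concludes.

## II. Problem Formulation

Let $(\bar A,\bar B,\bar C)$ be the zero pattern of a system $\dot x=Ax+Bu$, $y=Cx$, with $n$ states, $m$ inputs and $p$ outputs. Connecting output $j$ to input $i$ costs $P_{ij}$, which is a nonnegative rational number or $\infty$. The cost of a feedback pattern $\bar K$ is the sum of the costs of its connections.

**Problem 1.** Find a cheapest $\bar K$ for which $(\bar A,\bar B,\bar C,\bar K)$ has no structurally fixed modes (SFMs).

We assume that a solution of finite cost exists, and we scale the finite costs to integers. Put $N=n+m+p$. Time bounds of the form $N^{O(i)}$ suppress a polynomial in the input length. The symbol $\log$ denotes the binary logarithm.

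## III. Notations, Preliminaries and Existing Results

The closed-loop digraph has a vertex for each state, input and output. It has an edge for each free entry of $\bar A$, $\bar B$, $\bar C$ and $\bar K$.

**Proposition 1** [2, Theorem 4]. *There are no SFMs if and only if, in the closed-loop digraph,*

(a) *every state belongs to a strongly connected component (SCC) containing a feedback edge, and*

(b) *some family of vertex-disjoint cycles contains all states.*

As in [1], we make the following assumption, under which (b) always holds. Remark 1 treats the case where it fails.

**Assumption 1.** The state bipartite graph has a perfect matching. Equivalently, disjoint cycles of the state digraph cover all states.

Form $G=(V,E)$ by including all feedback edges of finite cost and contracting each SCC of the state digraph to a vertex without a loop. Call the contracted vertices *terminals*, and let $T$ be their set. Feedback edges keep their costs $c(e)$, and all other edges cost zero. Every cycle of $G$ contains both a terminal and a feedback edge. Under Assumption 1, Problem 1 is therefore equivalent to the following problem.

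**Problem 2.** Find a cheapest $F\subseteq E$ in which every terminal lies on a cycle.

**Definition 1.** A *cover* is a family $\mathcal Z$ of cycles that together contain all terminals. If $H$ is their union, the *cost* of the cover is $c(H)$, and its *mean multiplicity* is
$$\mu=\frac{\sum_{Z\in\mathcal Z}c(Z)}{c(H)}.$$
We set $\mu=1$ if $c(H)=0$. We write $q$ for the number of connected components of $H$, so $q\le n$.

For dedicated inputs and outputs, [1] keeps only a cheapest feedback edge for each ordered pair of terminals. The resulting subgraph $\mathcal D_R$ of $G$ has the same optimum, and $\mathcal C$ is its set of cycles. The two parameters of [1] are as follows.

- $\tilde k_1$ is the least $k$ such that some optimal cover in $\mathcal D_R$ uses every feedback edge at most $k$ times.
- $\tilde k_2$ is defined in the same way, except that the edges of one cycle of the cover are exempt. If this number is zero, we read it as one.

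For a walk $W$, let $c(W)$ be the cost of its edge set, and let $|W|$ be its *length*, that is, its cost with repetitions counted. Let $d$ be the shortest-path distance. The *roundtrip distance* $d^\circ(x,x')=d(x,x')+d(x',x)$ is symmetric and satisfies the triangle inequality. To *join* two vertices is to buy a shortest path in each direction.

**Proposition 2** [5]. *Let a weighted digraph on $N$ vertices, a root, a set of targets, and integers $i\ge2$ and $j\ge1$ be given. The cheapest out-tree from the root that contains at least $j$ targets can be approximated within $O(i^3j^{1/i})$ in deterministic time $N^{O(i)}$.*

The factor $i^3$ accounts for the corrected height reduction lemma; see [6], [7].

## IV. Complexity of Feedback Selection in Terms of Multiplicity

Two simple encodings show which guarantees are out of reach. The Satisfiability Hypothesis says that, for every fixed $0<\delta<1$, CNF formulas of length $l$ cannot be decided in deterministic time $2^{O(l^{1-\delta})}$.

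**Theorem 1.** *Consider systems with dedicated inputs and outputs that satisfy Assumption 1.*

(i) *Unless P = NP, no polynomial-time algorithm has ratio $o(\log n)$ on instances with $\tilde k_2=1$.*

(ii) *Under the Satisfiability Hypothesis, no deterministic polynomial-time algorithm has ratio $2^{(\log\tilde k_1)^{1-\delta}}(\log n)^{O(1)}$, for any fixed $0<\delta<1$.*

*Proof.* Given a weighted digraph, take $\bar A$, $\bar B$ and $\bar C$ diagonal, with one state for each vertex. Represent each edge, including each loop, by a feedback connection. Problem 1 then asks for a cheapest subgraph in which every vertex lies on a cycle.

(i) For each set $S$ of a set cover instance, create an edge $a_S\to b_S$ of cost one. Add free loops at $a_S$ and $b_S$, and free edges $b_S\to a_{S'}$ for all $S'$. For each element $v\in S$, add free edges $b_S\to v\to a_S$.

A cycle through $v$ uses the paid edge of a set containing $v$. Conversely, a set cover gives a cover of equal cost: take one cycle through its paid edges, one triangle for each element, and all loops. Edges outside the first cycle are used at most once, so $\tilde k_2=1$. Set cover is NP-hard to approximate within some constant times the logarithm of the instance size [19].

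(ii) Take an acyclic instance of directed Steiner tree. Add a free edge from each target to the root, and a free loop at every other vertex. A target then lies on a cycle exactly when it is reachable from the root.

An inclusion-minimal cover has at most $n$ cycles, so $\tilde k_1\le n$. The stated ratio is thus at most $2^{(\log n)^{1-\delta/2}}$ for large $n$. Under the hypothesis, [9, Theorem 2] excludes this ratio in deterministic polynomial time for directed Steiner tree on layered digraphs. ∎

## V. Relaxing Optimal Cycle Selection to a Circulation Problem

If every use of an edge is paid for separately, the problem can be solved exactly.

**Lemma 1.** *Given a set $U\subseteq T$, one can find in polynomial time an edge set $F$ in which every terminal of $U$ lies on a cycle, with the following guarantee. Suppose nontrivial closed walks $W$ have weights $\xi_W\ge0$, and the walks through each $t\in U$ have total weight at least one. Then $c(F)\le\sum_W\xi_W|W|$.*

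*Proof.* Split each $t\in U$ into an entry vertex and an exit vertex, connected by a free edge with lower bound one. The weighted walks give a feasible circulation of cost $\sum_W\xi_W|W|$. Compute an integral minimum cost circulation, and let $F$ be its support in $G$. This support is a union of cycles containing $U$, and it costs no more than the circulation. ∎

**Theorem 2.** *A solution $F$ of Problem 2 satisfying $c(F)\le\mu\,c(H)$ for every cover can be found in polynomial time.*

*Proof.* Apply Lemma 1 with $U=T$, and give each cycle of the cover weight one. ∎

## VI. Approximation Algorithm for the Optimal Feedback Selection Problem

Fix integers $i,k\ge2$. The number $k$ will be a guess for $\mu$. Let $\rho=O(i^3k^{1/i})$ be a positive integer that bounds the ratio in Proposition 2 for all $j\le k$.

We first show how to connect a prescribed set of terminals at one cost scale $L$, together with prices that certify the cost. We then use these prices to choose scales for the terminals.

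### A. Branchings with prices

Let $\emptyset\ne U\subseteq T$ and $L>0$ be given, and put $\sigma(x)=\min_{u\in U}d(u,x)$. In this subsection, subdivide each edge of positive cost into an edge of the same cost followed by a free edge. Each edge $e=(a,b)$ of positive cost is then the only edge entering $b$, and $b\notin U$. Hence
$$c(e)\le\sigma(b).\tag{1}$$

The algorithm maintains a partition of $U$ into *cells*, arranged in a rooted forest. Each non-root cell has an entering pair $(u,v)$, with $v$ in the cell and $u$ in its parent. Root cells are *active*. Each active cell contains a distinguished terminal $t$, its *leader*, and is denoted by $S_t$. Initially, all cells are active singletons.

For $v\in S_t$ and $u\in U\setminus S_t$, the operation $\mathrm{link}(u,v)$ has two cases.

- If $u$ is in another tree, $(u,v)$ becomes the entering pair of $S_t$. The cell ceases to be active, and $t$ *retires*.
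- If $u$ is in the same tree, $(u,v)$ closes a cycle of cells. These cells merge into one active cell with leader $t$.

A clock $\tau$ runs from $0$ to $L$. Let $\lambda_\tau(v)\le\tau$ be the time that $v$ has spent in active cells. Put $\tau_0=2^{-\lceil\log|U|\rceil}L$. For $\tau_0\le\tau<L$, let $\bar\tau$ be the least of $L,L/2,L/4,\dots$ that exceeds $\tau$. Thus $\tau<\bar\tau\le2\tau$.

**Algorithm 1.** For $\tau<L$, apply the following rules, and advance the clock only when neither produces a link.

1. If $v$ is in an active cell, $u\in U$ is outside that cell, and $d(u,v)\le\lambda_\tau(v)$, perform $\mathrm{link}(u,v)$.
2. If $\tau\ge\tau_0$, consider each $j\in\{2,\dots,k\}$ and each vertex $r$ with $\sigma(r)\le j\bar\tau$. Compute a $\rho$-approximate cheapest out-tree from $r$ from which $j$ active cells can each be reached within distance $\bar\tau$. If it costs at most $j\bar\tau$:
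   - buy the tree and shortest paths from it to these $j$ cells;
   - buy a shortest path to $r$ from a nearest $u\in U$;
   - link $u$ to the endpoint reached in each of the $j$ cells, omitting the root cell of $u$'s own tree if it is among them.

The *price* $\pi_t$ is the time at which $t$ retires. The leaders remaining at time $L$ receive price $L$ and form the set $R$.

Rule 2 uses Proposition 2, with a new target for each active cell. This target is entered by free edges from all vertices whose distance to the cell is at most $\bar\tau$. Each link reduces the number of trees or the number of cells, and $\bar\tau$ changes $O(\log|U|)$ times. The algorithm therefore runs in time $N^{O(i)}$.

We write $\pi(U')=\sum_{t\in U'}\pi_t$.

**Lemma 2.** *Algorithm 1 yields an edge set $F$ in which all of $U$ is reachable from $R$, and $c(F)+L|R|\le14\pi(U)$.*

*Proof.* A purchase under Rule 2 costs at most $3j\bar\tau\le12(j-1)\tau$. It retires at least $j-1$ leaders, each at price $\tau$. Hence all such purchases cost at most $12\pi(U)$. Also, $L|R|\le\pi(U)$.

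Now expand the cells as in Edmonds' algorithm. For every cell $S$ ever formed and every $v\in S$, there is an out-tree of linked pairs spanning $S$ from $v$ that enters each earlier cell at most once and enters no cell containing $v$. This follows by induction. In the cycle that formed $S$, omit the pair entering the part containing $v$. Expand that part from $v$, and expand every other part from its entry point.

Apply this to each final cell, starting at its leader or at the head of its entering pair. Together with the entering pairs, this gives a branching rooted at $R$ that enters every cell ever formed at most once.

Its pairs from Rule 2 are already realized by purchased paths. For each of its pairs $(u,v)$ from Rule 1, buy a shortest path. If the pair was linked at time $\tau$, this path costs at most $\lambda_\tau(v)$. Every cell that contained $v$ up to that link excluded $u$. The cost is therefore at most the total active time of the cells that $(u,v)$ enters.

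The active times of all cells sum to $\pi(U)$, because each active cell has exactly one leader. So these paths cost at most $\pi(U)$. ∎

The next lemma bounds the prices along any walk, however many terminals it visits.

**Lemma 3.** *For every walk $W$,*
$$\pi(U\cap W)\le4L+\frac{2|W|}{k}+\bigl(2+16\rho\ln(8k)\bigr)c(W).$$

*Proof.* Put $U^*=U\cap W$, and assume that it is nonempty. Trim $W$ so that it begins and ends in $U$. Its visits to $U$ divide it into *segments*.

For $\tau<\pi_t$, let $S_t(\tau)$ be the cell of $t$ after all links at time $\tau$. For a vertex $x$, define
$$\delta_t(x,\tau)=\min_{v\in S_t(\tau)}\bigl(d(x,v)-\lambda_\tau(v)\bigr).$$
This function has three properties.

- **(D1)** $\delta_t(x,\tau')\le\delta_t(x,\tau)-(\tau'-\tau)$ for $\tau\le\tau'<\pi_t$, since $S_t$ only grows and stays active.
- **(D2)** $\delta_t(x,\tau)\le d(x,x')+\delta_t(x',\tau)$, by the triangle inequality.
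- **(D3)** For $u\in U$, we have $\delta_t(u,\tau)\le0$ exactly when $u\in S_t(\tau)$, since Rule 1 does not apply.

The quantity $\pi(U^*)$ is the measure of the set of pairs $(t,\tau)$ with $t\in U^*$ and $0\le\tau<\pi_t$. We divide these pairs into three types.

*Type 1.* A pair has this type if one of the following holds:

- $\tau<\tau_0$;
- $S_t(\tau)$ contains the first vertex of $W$;
- $S_t(\tau)$ contains the last vertex of a segment of length greater than $k\tau$.

Active cells are disjoint, so these pairs have measure at most $L+L+|W|/k$.

For any other pair, $W$ starts outside $S_t(\tau)$ and later visits $t$. Thus some segment passes from outside $S_t(\tau)$ into it, and this segment has length at most $k\tau$. By (D3), it contains an edge $e=(a,b)$ with
$$\delta_t(a,\tau)>0\ge\delta_t(b,\tau).\tag{2}$$
Assign the pair to the first such edge on the first such segment. By (D2), $c(e)>0$, so (1) applies. The pair has type 2 if $\sigma(b)\le\tau/4$, and type 3 otherwise.

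*Type 2.* If $\tau+\sigma(b)\ge\pi_t$, then $\tau\ge4\pi_t/5$. Such pairs have measure at most $\pi(U^*)/5$. Call the remaining pairs of type 2 *lasting*.

For each edge $e=(a,b)$, fix $u_e\in U$ with $d(u_e,b)=\sigma(b)$. For a lasting pair assigned to $e$, properties (D1)–(D3) and (1) give
$$u_e\in S_t(\tau+\sigma(b)),\qquad\delta_t(a,\tau+\sigma(b))\le0.\tag{3}$$

Fix $e$. For a leader $t$, the times at which $u_e\in S_t$ form a possibly empty interval $[\eta_t,\pi_t)$. Different leaders have disjoint intervals. Among the leaders having a lasting pair at $e$, let $t'$ have the earliest interval, and let $(t',\tau')$ be one such pair.

Whenever (2) holds for $t'$, we have $0<\delta_{t'}(a,\tau)\le c(e)$. By (D1), the pairs of $t'$ assigned to $e$ have measure at most $c(e)$. Summing over $e$ gives at most $c(W)$.

Now let $(t,\tau)$ be a lasting pair at $e$ with $t\ne t'$. Cells only merge, so from time $\eta_t$ onward the cell $S_t$ contains $S_{t'}(\tau'+\sigma(b))$. By (3) for $t'$, and since $\lambda$ is nondecreasing, $\delta_t(a,\cdot)\le0$ from time $\eta_t$ onward. Together with (2) and (3) for $t$, this gives
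$$\tau<\eta_t\le\tau+\sigma(b).$$

Let $t''$ be the leader in $U^*$ with the last nonempty interval before that of $t$. It exists because $t'$ is a candidate. We have $\pi_{t''}\ge\pi_{t'}>\tau'\ge4\sigma(b)$. Charge $(t,\tau)$ to $t''$.

After $t''$ retires, it always shares a cell with $u_e$. Hence $\eta_t$ is the first time at or after $\pi_{t''}$ when $t''$ lies in an active cell whose leader belongs to $U^*$, and $t$ is that leader. In particular, $t''$ determines both $t$ and $\eta_t$, independently of $e$.

All pairs charged to $t''$ therefore lie in $\{t\}\times[\eta_t-\pi_{t''}/4,\eta_t)$. The charged pairs have total measure at most $\pi(U^*)/4$. Altogether, type 2 has measure at most $c(W)+\pi(U^*)/2$.

*Type 3.* Fix $\tau$. For each of the $n_\tau$ pairs of type 3 at this time, place a mark at the head $b$ of its edge. By (2), the distance from $b$ to the corresponding cell is at most $\tau$. Different marks correspond to different active cells.

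Let $E_\tau$ consist of the edges of $W$ whose head $x$ satisfies $\tau/8<\sigma(x)\le k\tau$. The segment containing a mark starts at a vertex with $\sigma=0$ and has $\sigma\le k\tau$ throughout. So every mark is reachable in $E_\tau$ from a vertex with $\sigma\le\tau/8$. Choose vertex-disjoint out-trees in $E_\tau$, rooted at such vertices, that contain all marks.

We claim that a tree with $j\ge1$ marks costs at least $j\tau/(8\rho)$.

- If $j=1$, its cost is at least $\sigma(b)-\tau/8>\tau/8$.
- If $2\le j\le k$, its cost exceeds $j\tau/\rho$. Otherwise Rule 2 would make a purchase.
- If $j>k$, list its marks in depth-first order and take $\lfloor j/k\rfloor\ge j/(2k)$ disjoint runs of $k$ consecutive marks. The minimal subtree containing a run has a root with $\sigma\le k\tau$. It therefore costs more than $k\tau/\rho$, again by Rule 2. These subtrees are covered by disjoint portions of the depth-first traversal, so together they cost at most twice as much as the tree. The tree thus costs at least $j\tau/(4\rho)$.

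It follows that $n_\tau\le8\rho\,c(E_\tau)/\tau$. An edge with head $x$ belongs to $E_\tau$ only when $\sigma(x)/k\le\tau<8\sigma(x)$. Integrating over $\tau$, type 3 has measure at most $8\rho\ln(8k)\,c(W)$.

Adding the three bounds gives
$$\pi(U^*)\le2L+|W|/k+\bigl(1+8\rho\ln(8k)\bigr)c(W)+\pi(U^*)/2,$$
which proves the lemma. ∎

### B. Covering at one scale

Let $T_L$ be the set of terminals that lie on a cycle of cost at most $L$. Put
$$\alpha=13+32\rho\lceil\log(8k)\rceil.$$

**Lemma 4.** *Given $U\subseteq T_L$, one can compute in time $N^{O(i)}$ a partition of $U$ into $\nu$ classes, an edge set $F$, and prices $\pi\ge0$ on $U$ such that:*

(i) *each class lies in a single SCC of $F$, and this SCC contains a cycle;*

(ii) *$c(F)+L\nu\le28\pi(U)$;*

(iii) *$\pi(U\cap W)\le\alpha L+4|W|/k$ for every closed walk $W$ with $c(W)\le L$.*

*Proof.* Call two terminals of $U$ adjacent if their roundtrip distance is at most $2L$. The classes are the connected components of this graph.

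In a class $U'$, choose a maximal set $Y$ of pairwise nonadjacent terminals. Every terminal of $U'$ is within roundtrip distance $2L$ of $Y$. Hence the graph on $Y$ formed by pairs at roundtrip distance at most $6L$ is connected. Join the pairs of a spanning tree of this graph, and buy a cycle of cost at most $L$ through one member of $Y$. This costs at most $6L|Y|$.

Run Algorithm 1 on $U'$, once in $G$ and once in the reverse of $G$. Let the prices be $\pi^+$ and $\pi^-$. Buy both edge sets from Lemma 2, and join each of their roots to $Y$ at cost at most $2L$. Every terminal of $U'$ now reaches $Y$ and is reachable from $Y$, which gives (i).

Set $\pi=\pi^++\pi^-+L\mathbf 1_Y$ on $U'$. The cost for this class, plus $L$, is at most
$$7L|Y|+28\pi^+(U')+28\pi^-(U')\le28\pi(U').$$
This gives (ii).

Any two vertices of a closed walk with $c(W)\le L$ have roundtrip distance at most $2L$. So $W$ meets at most one class, and at most one member of its set $Y$. Applying Lemma 3 to $W$ and to its reverse gives (iii). ∎

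### C. Choosing the scales

Fix a cover with $c(H)>0$ and $\mu\le k$. Let $M$ be the power of two with $c(H)\le M<2c(H)$. Put
$$h=1+\lceil\log q\rceil,\qquad L_s=2^{s-h}M\quad(1\le s\le h).$$

We use a linear program with three kinds of variables:

- $z_{ts}\ge0$, the extent to which terminal $t$ is assigned to scale $s$;
- $\beta_s\ge0$, a budget for scale $s$;
- for each $s$ and each $r\in T$, a nonnegative circulation $f^{s,r}$ on the subgraph induced by $\{x:d^\circ(r,x)\le2L_s\}$.

Write $f^{s,r}(t)$ for the flow entering $t$. The constraints are
$$\sum_sz_{ts}=1,\qquad z_{ts}=0\ \text{ if }t\notin T_{L_s},\qquad\sum_rf^{s,r}(t)\ge z_{ts},\tag{4}$$
$$\sum_{s,r,e}c(e)f^{s,r}_e\le kM,\qquad\sum_s\beta_s\le(3\alpha+4)M.\tag{5}$$

Let $\Theta=\{1,\tfrac12,\dots,2^{-\lceil\log4h\rceil}\}$, so that $|\Theta|=O(\log\log4q)$. For $\theta\in\Theta$, put $U_{s\theta}=\{t:z_{ts}\ge\theta\}$. Apply Lemma 4 to $U_{s\theta}$ and $L_s$. Denote the resulting edge set by $F_{s\theta}$, and denote the left side of Lemma 4(ii) by $\gamma_{s\theta}$.

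**Lemma 5.** *Given $k$, $M$ and $h$ as above, one can find in time $N^{O(i)}$ a solution of the linear program such that*
$$\theta\gamma_{s\theta}\le28\beta_s\qquad\text{for all }s\text{ and all }\theta\in\Theta.\tag{6}$$

*Proof.* For every $s$ and every $U\subseteq T_{L_s}$, add the inequality
$$\sum_{t\in U}\pi_tz_{ts}\le\beta_s,\tag{7}$$
where $\pi$ is the price vector that Lemma 4 returns for $U$ and $L_s$. Call the resulting polyhedron $Q$. All event times in Algorithm 1 are multiples of $2^{-h-\lceil\log|T|\rceil}$ and are at most $M$. Each inequality therefore has polynomial encoding length.

We first show that $Q$ is nonempty. Assign each component $H_j$ of $H$, and all its terminals, to the least scale $s_j$ with $c(H_j)\le L_{s_j}$. Then
$$\sum_jL_{s_j}\le2c(H)+qL_1\le3M.$$

The cycles of the cover in $H_j$ form a connected Eulerian multigraph. Let $W_j$ be an Euler tour of it. Then $c(W_j)=c(H_j)$ and $\sum_j|W_j|\le kM$. For one terminal $r$ of $H_j$, send a unit of $f^{s_j,r}$ along $W_j$. Put
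$$\beta_s=\sum_{j:s_j=s}\bigl(\alpha L_s+4|W_j|/k\bigr).$$
This point satisfies (4) and (5). It satisfies every inequality (7) by Lemma 4(iii).

The ellipsoid method finds a point of a nonempty rational polyhedron using polynomially many calls to a separation oracle [20, Chapter 6]. Run it on $Q$. At each queried point, test the original constraints first. If they hold, test (7) for the sets $U_{s\theta}$ only. Return a violated inequality if one is found, and stop otherwise.

Until we stop, every answer is a valid separation from $Q$. Every point of $Q$ passes the tests. We therefore obtain a point that passes them after polynomially many calls. At this point, $\theta\,\pi(U_{s\theta})\le\beta_s$, and Lemma 4(ii) gives (6). ∎

### D. Rounding

Let $\ell(t)$ be the least scale with $\sum_{s\le\ell(t)}z_{ts}\ge1/2$. We use the scales at or above $\ell(t)$ to try to cover $t$. We use the circulations at or below $\ell(t)$ if that attempt fails.

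Say that $(s,\theta)$ *serves* $t$ if $t\in U_{s\theta}$ and $s\ge\ell(t)$.

Decompose each $f^{s,r}$ into at most $|E|$ cycles $Z$ with weights $\xi_Z>0$, and give these cycles scale $s$. On a cycle of scale $s$, call a terminal $t$ *designated* if $s\le\ell(t)$. By (4), every terminal is designated on cycles of total weight at least $1/2$.

The designated terminals cut a cycle into *pieces*. If there is only one such terminal, the single piece is the whole cycle. Define
$$w_t=2\sum_{Z:\ t\text{ designated on }Z}\xi_Z\bigl(c(\text{piece ending at }t)+c(\text{piece starting at }t)\bigr).$$
By (5), $\sum_tw_t\le4kM$.

**Algorithm 2.**

1. Compute the solution in Lemma 5 and the weights $w_t$. Put $X=224|\Theta|(3\alpha+4)M$.
2. While the unserved terminals have total weight greater than $X$, choose a pair $(s,\theta)$ that minimizes $\gamma_{s\theta}$ divided by the weight it newly serves. Buy $F_{s\theta}$, and give its classes scale $s$.
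3. Form a graph on the classes of all chosen pairs. Classes of scales $s$ and $s'$ are adjacent if they contain terminals at roundtrip distance at most $4L_{\min(s,s')}$. For each edge of a spanning forest, join such a pair of terminals. Let $F_0$ be everything bought so far.
4. Make the edges of $F_0$ free, and apply Lemma 1 to the unserved terminals. Return the union of its output with $F_0$.

**Lemma 6.** *Algorithm 2 returns a solution of Problem 2 of cost at most $4X(1+\ln(4k))$.*

*Proof.* Served terminals lie on cycles by Lemma 4(i), and the others do by Lemma 1. It remains to bound the cost.

*Step 2.* For each $t$, we have $\sum_{s\ge\ell(t)}z_{ts}\ge1/2$. The terms smaller than $\min\Theta$ contribute at most $1/4$. Rounding each remaining term down to a member of $\Theta$ loses at most a factor two. Hence
$$\sum_{(s,\theta)\text{ serving }t}8\theta\ge1.$$
By (5) and (6), we also have $\sum_{s,\theta}8\theta\gamma_{s\theta}\le X$.

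By averaging, when the unserved weight is $\omega>X$, the chosen pair has ratio at most $X/\omega$. If it reduces the unserved weight to $\omega'$, then
$$\gamma_{s\theta}\le\frac X\omega(\omega-\omega')\le\int_{\omega'}^{\omega}\min\{1,X/x\}\,dx.$$
Let $\Gamma$ be the sum of $\gamma_{s\theta}$ over the chosen pairs, and let $\omega^*\le X$ be the final unserved weight. Since $M\le X$,
$$\Gamma+\omega^*\le\int_0^{4kX}\min\{1,X/x\}\,dx=X(1+\ln(4k)).\tag{8}$$

*Step 3.* Root the spanning forest, and charge each edge to its child class. A class of scale $s$ is charged at most $4L_s$. Since $\gamma_{s\theta}$ includes $L_s$ for each class, $c(F_0)\le4\Gamma$.

*Step 4.* Consider a cycle $Z$ of scale $s$ in the decomposition. Any two of its vertices have roundtrip distance at most $4L_s$. Each served terminal $t$ that is designated on $Z$ belongs to a chosen class of scale at least $\ell(t)\ge s$. Any two such classes are equal or adjacent in Step 3. Consequently, all served terminals designated on $Z$ lie in one SCC of $F_0$.

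Discard $Z$ if it has no unserved designated terminal. Otherwise, replace each piece whose two ends are served by a path in $F_0$ with the same ends. The result is a nontrivial closed walk through all terminals designated on $Z$. Give it weight $2\xi_Z$.

These walks cover each unserved terminal with weight at least one. Once $F_0$ is free, only pieces with an unserved end contribute to their lengths. By the definition of $w_t$, their total weighted length is at most $\omega^*$. By Lemma 1, Step 4 costs at most $\omega^*$.

The total cost is at most $4\Gamma+\omega^*$, and (8) completes the proof. ∎

**Theorem 3.** *There is an absolute constant $c_0\ge1$ with the following property. For every integer $i\ge2$, a deterministic algorithm running in time $N^{O(i)}$ finds a solution $F$ of Problem 2 such that*
$$c(F)\le\min\Bigl\{\mu,\ c_0\,i^3\mu^{1/i}\log^2(2\mu)\,\log\log(4q)\Bigr\}\,c(H)$$
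*for every cover, where $H$, $\mu$ and $q$ are as in Definition 1. Under Assumption 1, the feedback edges of $F$ give a closed-loop system with no SFMs.*

*Proof.* Run Algorithm 2 for all $2\le k\le|E|$, all $1\le h\le1+\lceil\log n\rceil$, and all powers of two $1\le M\le2c(E)$. Discard a run if the ellipsoid method reports that $Q$ is empty. Every other run gives a feasible solution. Return the cheapest among these solutions and the solution of Theorem 2. The number of runs is polynomial in the input length.

Fix a cover. Theorem 2 gives the first bound and settles the case $c(H)=0$. We may assume that $\mu\le|E|$. Otherwise, replace the cover by at most $|E|$ of its cycles with the same union, which lowers $\mu$ and preserves $q$.

One run uses $k=\max\{2,\lceil\mu\rceil\}\le2\mu$ and the values of $M$ and $h$ from Section VI-C. By Lemmas 5 and 6, its cost is
$$O(\alpha\,|\Theta|\log k)\,M=O\bigl(i^3k^{1/i}\log^2k\,\log\log4q\bigr)\,c(H).$$
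The last assertion follows from Proposition 1. ∎

## VII. Special Cases

### A. Dedicated inputs and outputs

**Corollary 1.** *Fix $\epsilon>0$. For dedicated inputs and outputs under Assumption 1, Problem 1 can be approximated*

(i) *within $\min\{\tilde k_1,\ O_\epsilon(\tilde k_1^\epsilon\log\log4n)\}$ in polynomial time, and*

(ii) *within $\min\{\tilde k_2,\ O_\epsilon(\tilde k_2^\epsilon\log\log4n)\}$ in time $|\mathcal C|$ times a polynomial.*

*Proof.* Choose $i\ge\max\{2,2/\epsilon\}$, so that $\mu^{1/i}\log^2(2\mu)=O_\epsilon(\mu^\epsilon)$. Work in $\mathcal D_R$. An optimal cover attaining $\tilde k_1$ has $\mu\le\tilde k_1$, so Theorem 3 gives (i).

For (ii), list the cycles of $\mathcal D_R$ in polynomial time per cycle [21]. For each cycle $Z$, make its edges free, apply Theorem 3, and add $Z$ to the output. Return the solution with the least original cost.

Consider an optimal cover attaining $\tilde k_2$, and let $Z$ be its exempt cycle. With $Z$ free, this cover costs $\mathrm{OPT}-c(Z)$ and has mean multiplicity at most $\tilde k_2$. If $a\ge1$ is the ratio stated in (ii), the corresponding solution costs at most
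$$c(Z)+a\bigl(\mathrm{OPT}-c(Z)\bigr)\le a\,\mathrm{OPT}.\qquad∎$$

### B. Covers with few components

**Corollary 2.** *Suppose that Assumption 1 holds and that some optimal cover has mean multiplicity at most $k$, where $k\ge2$, and a bounded number of components. Then Problem 1 admits ratio $O_\epsilon(k^\epsilon)$ in polynomial time for every fixed $\epsilon>0$. Given $k$, it admits ratio $O(\log^5k)$ in time $N^{O(\log k)}$.*

*Proof.* Apply Theorem 3 with $i$ as in Corollary 1, or with $i=1+\lceil\log k\rceil$. ∎

**Remark 1.** If Assumption 1 fails, condition (b) of Proposition 1 can be met separately. Take the closed-loop digraph with all feedback edges of finite cost, and add free loops at inputs and outputs. A cheapest spanning family of disjoint cycles is found by one assignment computation, and it costs at most the optimum of Problem 1. Adding its feedback edges to the output of Theorem 3 satisfies both (a) and (b). The cost bound increases only by one additive $\mathrm{OPT}$.

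## VIII. Conclusion

Under the hypotheses of [1], the logarithmic factor in the ratio $\tilde k_2(1+\log n)$ can be removed. The dependence on multiplicity can also be lowered to any fixed positive power, at the price of a factor $O(\log\log n)$. For the first highest multiplicity and the mean multiplicity, both guarantees hold in polynomial time.

The remaining factor $\log\log4q$ comes only from the number of thresholds in $\Theta$. We do not know whether ratio $O_\epsilon(\mu^\epsilon)$ is achievable in polynomial time for covers with arbitrarily many components.
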